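# Optimal inner tolerances for inexact Hermitian and skew-Hermitian splitting methods

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In practice, the two systems in each sweep of a Hermitian/skew-Hermitian splitting (HSS) iteration, or of its lopsided variant (LHSS), are solved only to relative residuals $\eta_k$ and $\tau_k$. Li, Huang and Liu left the best choice of these tolerances open. We show that every two-step splitting iteration whose standard norm bound $\delta$ is below one has a relaxed inexact version that converges for all fixed $\eta,\tau\in(0,1)$. Its convergence factor is at most the root $\rho\in(\max\{\eta,\tau\},1)$ of
$$(\rho-\eta)(\rho-\tau)=\delta\rho(1-\eta\rho)(1-\tau\rho).$$
With suitable shifts, and for given spectral bounds, this factor is the exact worst-case optimum among linear-span methods that access the Hermitian and skew-Hermitian parts only through alternating inner solves. We then charge each inner solve in proportion to its Chebyshev iteration count. Among all these methods and all tolerance sequences bounded by $1/\sqrt2$, even adaptively chosen ones, the relaxed iteration with one constant pair of tolerances minimizes the worst-case total work, up to an additive constant. Both optimal tolerances are below $1/3$.

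KEY WORDS: non-Hermitian positive-definite matrix; splitting; inner–outer iteration; optimal tolerance; lower bound

## 1. INTRODUCTION

Consider the linear system
$$Ax=b,\qquad A=H+S, \tag{1}$$
where $H$ is Hermitian positive definite and $S$ is skew-Hermitian. Two splittings $A=M_1-N_1=M_2-N_2$ give the iteration
$$M_1x^{(k+1/2)}=N_1x^{(k)}+b,\qquad M_2x^{(k+1)}=N_2x^{(k+1/2)}+b. \tag{2}$$
The choice of interest here is
$$M_1=\beta I+H,\quad N_1=\beta I-S,\quad M_2=\alpha I+S,\quad N_2=\alpha I-H. \tag{3}$$
For $\beta=\alpha$ this is the HSS method of Bai *et al.* [1], and for $\beta=0$ it is the LHSS method of Li *et al.* [2]. The general case is studied in [3, 4]. Convergence is usually proved from bounds in the Euclidean norm,
$$\|N_2M_1^{-1}\|\le\delta_1,\qquad \|N_1M_2^{-1}\|\le\delta_2,\qquad 0<\delta:=\delta_1\delta_2<1. \tag{4}$$

In the inexact versions [1, 2, 5], the two inner iterations stop at relative residuals $\eta_k$ and $\tau_k$. The convergence conditions of [1, 2] require these to be small compared with $1-\delta$. For the algorithm of [2] this is a real restriction, as Section 4 shows. Li *et al.* [2, Section 3] point out that inner and outer work can be traded against each other, and they leave the optimal sequences $\{\eta_k\}$, $\{\tau_k\}$ undetermined.

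The closest earlier result is due to Giladi *et al.* [6]. Building on Golub and Overton [7], they found that a constant tolerance is best among slowly varying sequences for the inexact Chebyshev iteration. Güttel and Nyman [8] recently gave sharp bounds for flexible GMRES in terms of its inner tolerance. These works each concern one inner solver and one given outer method. Eckstein and Yao [9] allow fixed relative errors in the Douglas–Rachford splitting, but their test compares the inner error with an outer residual, so it does not fix the reduction required of the inner solver.

In this paper we optimize the outer method and both tolerance sequences together. There are three results.

1. Under (4), a relaxed and warm-started form of (2) converges for every pair $\eta,\tau\in(0,1)$, with an explicit factor $\rho(\delta,\eta,\tau)$ (Theorem 2.3). This applies to HSS, and to LHSS whenever $\delta<1$.
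2. For given bounds on $H$ and $S$ and suitable shifts, no splitting method in the sense of Definition 3.1 has a smaller worst-case factor, whatever its shifts, memory or acceleration (Theorem 3.3).
3. In the same class, with the work model (15), no sequence of tolerances in $(0,1/\sqrt2]$ improves on the best constant pair by more than a bounded amount of work (Theorem 3.7).

The methods of Definition 3.1 work in the span of the vectors they have seen, and they treat the inner solvers as black boxes. They make no further products with $H$ or $S$.

Section 2 analyses the new iteration, and Section 3 proves the two optimality theorems. Examples are given in Section 4 and conclusions in Section 5.

## 2. CONVERGENCE ANALYSIS OF THE RELAXED INEXACT ITERATION

In this section $A$, $M_1$ and $M_2$ are any non-singular matrices satisfying (4), and $x^*$ is the solution of $Ax=b$. We write $C_1=N_2M_1^{-1}$ and $C_2=N_1M_2^{-1}$.

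*Lemma 2.1*
For $\delta,\eta,\tau\in(0,1)$, the equation
$$(\rho-\eta)(\rho-\tau)=\delta\rho(1-\eta\rho)(1-\tau\rho) \tag{5}$$
has exactly one root $\rho=\rho(\delta,\eta,\tau)$ in $(\max\{\eta,\tau\},1)$. It satisfies
$$\delta^{1/\Theta}\le\rho\le1-\frac{1-\delta}{\Theta},\qquad \Theta=1+\frac{2\eta}{1-\eta}+\frac{2\tau}{1-\tau}. \tag{6}$$

*Proof*
The function
$$f_\varepsilon(\rho)=\frac{1-\varepsilon/\rho}{1-\varepsilon\rho}=1-\frac{\varepsilon(1-\rho^2)}{\rho(1-\varepsilon\rho)}$$
increases from 0 to 1 on $[\varepsilon,1]$, and (5) reads $\rho f_\eta f_\tau=\delta$. This gives existence and uniqueness. The upper bound follows from
$$\delta\ge\rho(f_\eta+f_\tau-1)\ge\rho-(1-\rho)(\Theta-1).$$
For the lower bound put $w=\ln(1/\rho)$ and use
$$-\ln f_\varepsilon=\sum_{k\ge1}\frac{2\varepsilon^k\sinh kw}{k}\ge\frac{2\varepsilon w}{1-\varepsilon}.\qquad\square$$

As in the overrelaxed HSS method [10], we keep a separate iterate for each half-step. In addition, each inner solve starts from its own previous correction, multiplied by $\rho^2$. The relaxation factors are
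$$\omega_1=\frac{(1-\eta\rho)^2}{1-\eta^2},\qquad \omega_2=\frac{(1-\tau\rho)^2}{1-\tau^2}.$$

*Algorithm 1 (relaxed inexact iteration)*
Set $x_1=x_2=x^{(0)}$ and $z_1=z_2=0$. Repeat the following sweep.

1. Compute $r_1=b+N_1x_2-M_1x_1$ and $v=r_1-\rho^2M_1z_1$.
2. Find any $z$ with $\|v-M_1z\|\le\eta\|v\|$.
3. Set $z_1\leftarrow\rho^2z_1+z$ and $x_1\leftarrow x_1+\omega_1z_1$.
4. Compute $r_2=b+N_2x_1-M_2x_2$ and $v=r_2-\rho^2M_2z_2$.
5. Find any $z$ with $\|v-M_2z\|\le\tau\|v\|$.
6. Set $z_2\leftarrow\rho^2z_2+z$ and $x_2\leftarrow x_2+\omega_2z_2$.

In the limit $\eta=\tau=0$ this is (2). The analysis rests on an energy inequality for one half-step.

*Lemma 2.2*
Let $0<\varepsilon<\rho<1$, and put
$$\omega=\frac{(1-\varepsilon\rho)^2}{1-\varepsilon^2},\quad a=\frac{(\rho-\varepsilon)^2}{1-\varepsilon^2},\quad \theta=\frac{\varepsilon(1-\varepsilon\rho)}{\rho-\varepsilon},\quad E(r,h)=\|r\|^2+\theta\|r-h\|^2.$$
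Then $\omega<1$. If $\|r-y\|\le\varepsilon\|r-h\|$, then for every vector $f$,
$$\rho^{-2}E(r-\omega y+f,\rho^2y)\le E(r,h)-\omega\|y\|^2+\|f\|^2/a, \tag{7}$$
$$\|r-\omega y\|^2\le E(r,h)-\omega\|y\|^2. \tag{8}$$

*Proof*
For $p,g>0$, expanding the squares gives
$$\frac{\|r-gy\|^2}{p}+g\|y\|^2=\frac1{p+g}\Big(\|r\|^2+\frac gp\|r-(p+g)y\|^2\Big). \tag{9}$$
Take $p=\varepsilon(\rho-\varepsilon)/(1-\varepsilon^2)$ and $g=(1-\varepsilon\rho)/(1-\varepsilon^2)$. Then $p+g=1$, $g/p=\theta/\varepsilon^2$ and $\hat g:=g-\omega=\varepsilon\rho g>0$. In particular $\omega<1$. The hypothesis and (9) yield
$$E(r,h)-\omega\|y\|^2\ge\frac{\|r-gy\|^2}{p}+\hat g\|y\|^2.$$
By the Cauchy–Schwarz inequality the right side is at least $\|r-\omega y\|^2/(p+\hat g)$, and $p+\hat g<1$. This proves (8).

Now put $\hat r=r-\omega y+f$ and $\hat p=p+a$. Since $\hat r-\hat gy=(r-gy)+f$, the same inequality gives
$$\frac{\|\hat r-\hat gy\|^2}{\hat p}+\hat g\|y\|^2\le\frac{\|r-gy\|^2}{p}+\hat g\|y\|^2+\frac{\|f\|^2}{a}.$$
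We have $\hat p+\hat g=\rho^2$ and $\hat g/\hat p=\theta$. By (9), the left side is therefore $\rho^{-2}E(\hat r,\rho^2y)$, and (7) follows. $\square$

*Theorem 2.3*
Assume (4), and let $\eta,\tau\in(0,1)$. For any admissible inner solutions, Algorithm 1 satisfies after $k$ sweeps
$$\|M_2(x_2^{(k)}-x^*)\|\le\frac{K}{1-\delta}\,\rho(\delta,\eta,\tau)^k\,\|b-Ax^{(0)}\|,$$
where $K$ depends only on $\delta_1,\delta_2,\eta,\tau$.

*Proof*
Subscripts 1 and 2 mark the quantities of Lemma 2.2 for $\varepsilon=\eta$ and $\varepsilon=\tau$. In sweep $k=0,1,\dots$, let $r_i^k$ be the computed residual and let $y_i^k=M_iz_i$ after the update. Put $y_i^{-1}=0$ and $E_i^k=E_i(r_i^k,\rho^2y_i^{k-1})$.

The stopping tests are exactly the hypothesis of Lemma 2.2, and
$$r_1^{k+1}=r_1^k-\omega_1y_1^k+\omega_2C_2y_2^k,\qquad r_2^{k+1}=r_2^k-\omega_2y_2^k+\omega_1C_1y_1^{k+1}.$$
Hence (7) gives
$$\begin{aligned}
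\rho^{-2}E_1^{k+1}&\le E_1^k-\omega_1\|y_1^k\|^2+(\omega_2^2\delta_2^2/a_1)\|y_2^k\|^2,\\
\rho^{-2}E_2^{k+1}&\le E_2^k-\omega_2\|y_2^k\|^2+(\omega_1^2\delta_1^2/a_2)\|y_1^{k+1}\|^2.
\end{aligned}$$
Multiply the second inequality by $\chi=\omega_2\delta_2^2/a_1$ and add it to the first. The terms in $y_2^k$ cancel. Equation (5) implies $a_1a_2=\delta^2\rho^2\omega_1\omega_2$, so the coefficient of $\|y_1^{k+1}\|^2$ becomes $\omega_1/\rho^2$. Thus
$$V_{k+1}\le\rho^2V_k,\qquad V_k:=E_1^k-\omega_1\|y_1^k\|^2+\chi E_2^k.$$

By (8), $V_k\ge\|\tilde r\|^2+\chi\|r_2^k\|^2$, where
$$\tilde r=r_1^k-\omega_1y_1^k=b+N_1x_2^{(k)}-M_1x_1^{(k+1)}.$$
Substituting $b=(M_i-N_i)x^*$ in the two residuals shows that
$$(I-C_1C_2)M_2(x^*-x_2^{(k)})=r_2^k+C_1\tilde r.$$
The norm of the right side is at most $(\delta_1^2+\chi^{-1})^{1/2}V_k^{1/2}$. Finally, $r_1^0=b-Ax^{(0)}$ and $\|r_2^0\|\le(1+2\delta_1)\|r_1^0\|$. The result follows with
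$$K^2=(\delta_1^2+\chi^{-1})\big(1+\theta_1+\chi(1+\theta_2)(1+2\delta_1)^2\big).\qquad\square$$

We now return to (3). Fix $0<\lambda_{\min}<\lambda_{\max}$ and $\sigma_{\max}>0$. Let $\mathcal A$ be the class of matrices $H+S$, of any order, for which the eigenvalues of $H$ lie in $[\lambda_{\min},\lambda_{\max}]$ and $\|S\|\le\sigma_{\max}$.

Put $\sigma_*=\min\{\sigma_{\max},\sqrt{\lambda_{\min}\lambda_{\max}}\}$, and define $\alpha\ge\beta>0$ by
$$\alpha\beta=\sigma_*^2,\qquad \alpha-\beta=\frac{2(\lambda_{\min}\lambda_{\max}-\sigma_*^2)}{\lambda_{\min}+\lambda_{\max}}. \tag{10}$$
These shifts tend to the LHSS shifts of [2] as $\sigma_{\max}\to0$. They are the HSS shifts of [1] when $\sigma_{\max}^2\ge\lambda_{\min}\lambda_{\max}$. The choice of two shifts is treated in [3, 4], and we claim no novelty for it.

*Corollary 2.4*
With the shifts (10), condition (4) holds on $\mathcal A$ with
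$$\delta_1=\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}+2\beta},\qquad \delta_2=\sqrt{\beta/\alpha}. \tag{11}$$
Algorithm 1 then gives
$$\|b-Ax_2^{(k)}\|\le C\rho(\delta,\eta,\tau)^k\|b-Ax^{(0)}\|,$$
where $C$ depends only on $\mathcal A$, $\eta$ and $\tau$.

*Proof*
By (10), $(\alpha-\lambda)/(\beta+\lambda)$ decreases from $\delta_1$ to $-\delta_1$ on $[\lambda_{\min},\lambda_{\max}]$. The function $(\beta^2+\sigma^2)/(\alpha^2+\sigma^2)$ is non-decreasing for $\sigma\ge0$ and equals $\beta/\alpha$ at $\sigma_{\max}$. Since $AM_2^{-1}$ is bounded on $\mathcal A$, Theorem 2.3 gives the claim. $\square$

## 3. THE OPTIMAL TOLERANCES

Throughout this section $\alpha,\beta,\delta_1,\delta_2$ are given by (10) and (11), and $\delta=\delta_1\delta_2$. We first specify the methods with which Algorithm 1 is compared.

*Definition 3.1*
A *splitting method* makes half-steps $j=1,2,\dots$. Put $B_j=H$ for odd $j$ and $B_j=S$ for even $j$. At half-step $j$ the method chooses

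- a vector $v$ in the span of $b$ and all vectors returned so far;
- a shift $\zeta\in\mathbb C$ such that $\zeta I+B_j$ is non-singular throughout $\mathcal A$;
- a tolerance $\varepsilon_j\in(0,1)$.

The inner solver returns $z$ and $B_jz$, where $z$ is any vector with $\|v-(\zeta I+B_j)z\|\le\varepsilon_j\|v\|$. After $m$ sweeps, that is, $2m$ half-steps, the method outputs a vector $x$ in the same span. Every choice may be an arbitrary function of the data seen so far.

Thus $\eta_k=\varepsilon_{2k+1}$ and $\tau_k=\varepsilon_{2k+2}$. With $x^{(0)}=0$, the class contains iteration (2)–(3) with inexact solves and arbitrary variable shifts, and it contains Algorithm 1. It also allows full-memory accelerations formed from the returned vectors.

Additional products with $H$ or $S$ are excluded, since a method could use them to continue the inner iterations itself. In particular, the residual-correction algorithms of [1, 2] are not in the class, because they multiply the output of each solver by the other matrix. That of [2] is examined in Section 4.

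### 3.1. The optimal convergence factor

Write $\varepsilon'=\sqrt{1-\varepsilon^2}$. Let $d_j=\delta$ for odd $j$ and $d_j=1$ for even $j$. Both lower bounds come from the recurrence
$$d_j\xi_{j-1}=\varepsilon_j's_j-\varepsilon_j\xi_j,\qquad s_{j+2}=\varepsilon_js_j+\varepsilon_j'\xi_j\qquad(j\ge1). \tag{12}$$
The next proof adapts the chain constructions of [11, 12]. The new ingredient is a rotation at each link of the chain, with angle determined by the tolerance.

*Lemma 3.2*
Fix a splitting method, $m\ge1$ and $i\in\{1,2\}$, and put $L=2m$. There are a real $A\in\mathcal A$ of order $4m+8$, a unit vector $b$, and admissible inner solutions with the following property. For the tolerances of the resulting run, every real solution of (12) for $1\le j\le L$ with $s_2=\xi_0$ satisfies
$$\|b-Ax\|\Big(s_1^2+\sum_{j=0}^L\xi_j^2\Big)^{1/2}\ge c|s_i|, \tag{13}$$
where $c>0$ depends only on $\mathcal A$.

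*Proof*
*The chain.* Take coordinate vectors $e_{-L-1},\dots,e_L$ and six spare coordinate vectors. Call a vector odd or even if it involves only coordinates of that parity. Put $p_1=e_{-1}$, $p_2=e_0$ and $b=p_i$. Define $q_j=e_{j-2}$ for $2-L\le j\le0$, and
$$q_j=\varepsilon_j'p_j-\varepsilon_je_j,\qquad p_{j+2}=\varepsilon_jp_j+\varepsilon_j'e_j\qquad(1\le j\le L).$$
Each plane $\Pi_j=\operatorname{span}\{q_j,e_{j-1}\}$ is spanned by an odd unit vector $u$ and an even unit vector $\tilde u$, namely these two vectors. Planes whose indices have the same parity are mutually orthogonal.

On the planes with odd $j$, set $Pu=\tilde u$ and $P\tilde u=u$. On those with even $j$, set $J\tilde u=u$ and $Ju=-\tilde u$. We shall extend $P$ to a symmetric orthogonal matrix and $J$ to a skew-symmetric orthogonal matrix, and take
$$H=\frac{\lambda_{\max}+\lambda_{\min}}2I-\frac{\lambda_{\max}-\lambda_{\min}}2P,\qquad S=-\sigma_*J.$$
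Then $A\in\mathcal A$, and (10) and (11) give $C_1=\delta_1P$ and $C_2=\delta_2J$.

*The inner solutions.* Let
$$\mathcal F_j=\operatorname{span}\{e_{-j},\dots,e_{j-1}\},\qquad \mathcal Y_j=\Pi_{2-j}\oplus\Pi_{4-j}\oplus\dots\oplus\Pi_j\subset\mathcal F_{j+1}.$$
At half-step $j$, return the $z$ for which $(\zeta I+B_j)z$ is the orthogonal projection of $v$ onto $\mathcal Y_j$. As $\mathcal Y_j$ is invariant under $B_j$, both $z$ and $B_jz$ lie in $\mathcal Y_j$. By induction $v\in\mathcal F_j$, and the output lies in $\mathcal F_{L+1}$.

The space $\mathcal F_j$ is the orthogonal sum of $\operatorname{span}\{p_j,e_{j-1}\}$ and the planes of $\mathcal Y_j$ other than $\Pi_j$. Since $p_j=\varepsilon_j'q_j+\varepsilon_jp_{j+2}$, the distance from $v$ to $\mathcal Y_j$ is at most $\varepsilon_j\|v\|$. So the answer is admissible. It does not depend on later tolerances, so the construction is consistent when these are chosen adaptively.

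*Completion of the matrices.* In $\mathcal F_{L+1}$, the orthogonal complement of $\mathcal Y_{L-1}$ has the basis $e_{-L-1},e_{-L},e_L,p_{L+1}$. That of $\mathcal Y_L$ has the basis $e_{-L-1},p_{L+2}$. Pair each of the six entries in these lists with its own spare coordinate, declared to have the opposite parity.

Define $P$ on the first four new pairs and $J$ on the last two by the rules above. On the remaining orthogonal complements, of dimensions 2 and 4, take $P=I$ and any skew-symmetric orthogonal $J$. Now $\mathcal F_{L+1}$ lies both in the span of the $P$-pairs and in the span of the $J$-pairs.

*A vector orthogonal to $A\mathcal F_{L+1}$.* Extend the given solution by $\xi_{-1}=s_1$ and $\xi_{j-2}=d_j\xi_{j-1}$ for $j\le0$. Let $\ell$ have coordinates $\xi_j$ for odd $j$ and $\delta_2\xi_j$ for even $j$. By (12), on the planes $\Pi_j$ we have
$$\ell^Tu=\delta_1\ell^T\tilde u\ \text{ for $P$-pairs},\qquad \ell^T\tilde u=\delta_2\ell^Tu\ \text{ for $J$-pairs}. \tag{14}$$
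Choose the spare coordinates of $\ell$ so that (14) also holds for the new pairs. Since $\delta\le\delta_1,\delta_2\le1$ and $\sum_{j<0}\xi_j^2\le2s_1^2/(1-\delta^2)$,
$$\|\ell\|^2\le\frac{14}{\delta^2(1-\delta^2)}\Big(s_1^2+\sum_{j=0}^L\xi_j^2\Big).$$

Split $\ell=\ell_o+\ell_e$ into its odd and even parts. By (14), $\ell_o^Ty=\ell_e^TC_1y$ on the span of the $P$-pairs, and $\ell_e^Ty=\ell_o^TC_2y$ on the span of the $J$-pairs. For $x\in\mathcal F_{L+1}$, apply these identities to $y=M_1x$ and $y=M_2x$, respectively. This gives
$$\ell_o^TM_1x=\ell_e^TN_2x,\qquad \ell_e^TM_2x=\ell_o^TN_1x.$$
Their sum says that $\ell^TAx=0$. Therefore $\|\ell\|\,\|b-Ax\|\ge|\ell^Tb|\ge\delta_2|s_i|$. $\square$

*Theorem 3.3*
Let $\eta,\tau\in(0,1)$. There is $c>0$, depending only on $\mathcal A$, $\eta$ and $\tau$, with the following property. For every splitting method with these constant tolerances and every $m\ge1$, some $A\in\mathcal A$, some $b\ne0$ and some admissible inner solutions give
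$$\|b-Ax\|\ge c\,\rho(\delta,\eta,\tau)^m\|b\|.$$
Hence the factor in Corollary 2.4 is the exact worst-case optimum.

*Proof*
The cubic $(t-\eta)(t-\tau)-\delta t(1-\eta t)(1-\tau t)$ is positive at 1 and tends to $-\infty$ as $t\to\infty$. Besides $\rho$, it therefore has a root $\hat\rho>1$. For either root $t$, substitution shows that
$$\begin{aligned}
s_{2k+1}&=\eta'(t-\tau)t^{-k},&\quad \xi_{2k}&=(1-\eta t)(1-\tau t)t^{-k},\\
s_{2k+2}&=\tau'(1-\eta t)t^{-k},&\quad \xi_{2k+1}&=(1-\eta t)(t-\tau)t^{-k-1}
\end{aligned}$$
solves (12). These two solutions are linearly independent, so some non-zero combination has $s_2=\xi_0$.

The values $s_1,s_2,\xi_0$ determine a solution of (12). Hence $s_i\ne0$ for $i=1$ or $i=2$. Moreover, $\sum_{j\le2m}\xi_j^2=O(\rho^{-2m})$. Now apply Lemma 3.2. $\square$

### 3.2. Variable tolerances

The Chebyshev bound for $k$ steps of a minimal residual iteration has the form $1/\cosh k\gamma$. For a Hermitian positive-definite matrix with condition number $\kappa$, we have $\cosh\gamma=(\kappa+1)/(\kappa-1)$. For $\alpha I+S$ and even $k$, we have $\sinh\gamma=\alpha/\sigma_{\max}$. Up to rounding, tolerance $\varepsilon$ is thus guaranteed by a number of steps proportional to $\operatorname{arccosh}(1/\varepsilon)$.

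Accordingly, we define the work of a sweep as
$$W(\eta,\tau)=c_0+c_1\operatorname{arccosh}\frac1\eta+c_2\operatorname{arccosh}\frac1\tau. \tag{15}$$
Here $c_0\ge0$ and $c_1,c_2>0$ are fixed prices, taken to be independent of the shifts. The best rate per unit of work for constant tolerances is
$$\mu=\sup_{0<\eta,\tau<1}\frac{\ln(1/\rho(\delta,\eta,\tau))}{W(\eta,\tau)}. \tag{16}$$

*Lemma 3.4*
The supremum (16) is attained, and every maximizing pair satisfies $\eta^*,\tau^*<1/3$.

*Proof*
Write $\eta=1/\cosh\nu_1$, $\tau=1/\cosh\nu_2$ and $\rho=e^{-w}$. We have $w\le\ln(1/\delta)$ and $w<\ln\cosh\nu_i\le\nu_i^2/2$. So the quotient in (16) tends to zero when either $\nu_i$ tends to 0 or to $\infty$, and a maximum exists.

Equation (5) becomes
$$w+\sum_{i=1}^2\ln\frac{\cosh\nu_i-e^{-w}}{\cosh\nu_i-e^{w}}=\ln\frac1\delta.$$
Put $Q_i=(\cosh\nu_i-\cosh w)^2-\sinh^2w>0$. At a maximum $\partial w/\partial\nu_i=\mu c_i$, that is,
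$$\frac{2\sinh\nu_i\sinh w}{Q_i}=\mu c_i\Big(1+\sum_{k=1}^2\frac{2(\cosh\nu_k\cosh w-1)}{Q_k}\Big),\qquad i=1,2.$$
Multiply by $\nu_i/w$, add, and use $\mu(c_1\nu_1+c_2\nu_2)\le w$. We obtain
$$\sum_{i=1}^2\frac{2G(\nu_i)}{Q_i}\le1,\qquad G(\nu)=\nu\sinh\nu\,\frac{\sinh w}{w}-\cosh\nu\cosh w+1.$$
Now $G(w)=0$, and for $\nu\ge w$,
$$G'(\nu)=\sinh\nu\,\frac{\sinh w}{w}\,(1+\nu\coth\nu-w\coth w)\ge\sinh\nu.$$
Thus $G(\nu_i)\ge\cosh\nu_i-\cosh w>0$. Since $Q_i<(\cosh\nu_i-\cosh w)^2$, it follows that $\cosh\nu_i>2+\cosh w>3$. $\square$

To compare variable tolerances with constant ones, we represent a run by a path in the open positive quadrant. For $X=(X_1,X_2)$, put $|X|=X_1+X_2$ and call $X_2/X_1$ its *slope*. A *rising leg* moves $X$ by a non-negative multiple of $(-\delta^2,1)$. A *falling leg* moves it by a non-negative multiple of $(1,-1)$.

A leg from $X$ to $Y$ has *gain* $\frac12\ln(|Y|/|X|)\ge0$ and *cost*
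$$\frac{c_0}2+\sum_{i=1}^2c_i\,\psi\big(|\ln(Y_i/X_i)|\big),\qquad \psi(t)=\operatorname{arccosh}e^{t/2}.$$
Both depend only on the type of the leg and its two end slopes. The function $\psi$ is increasing and concave, being the inverse of $2\ln\cosh$.

*Lemma 3.5*
Suppose a path consists of an even number of alternately rising and falling legs and returns to its initial slope. Then its total gain is at most $\mu$ times its total cost.

*Proof*
First consider two legs, $\Delta(-\delta^2,1)$ and $\Delta'(1,-1)$. The case $\Delta=\Delta'=0$ is trivial. Otherwise both are positive, and the path leads from $X$ to $t^{-2}X$ for some $t\in(0,1)$. Continue it by scaled copies of itself.

The first coordinate falls by $\delta^2\Delta$ to some value $g$ and then rises by $\Delta'$. Define $\phi,\hat\phi>0$ by $\sinh^2\phi=\delta^2\Delta/g$ and $\sinh^2\hat\phi=\Delta'/g$, and put $\eta=1/\cosh(\phi+\hat\phi)$. Then $t=\cosh\phi/\cosh\hat\phi$, and
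$$\frac{t-\eta}{1-\eta t}=\frac{\cosh\phi\cosh(\phi+\hat\phi)-\cosh\hat\phi}{\cosh\hat\phi\cosh(\phi+\hat\phi)-\cosh\phi}=\frac{\sinh\phi}{\sinh\hat\phi}=\delta\sqrt{\Delta/\Delta'}.$$
The second coordinate falls by $\Delta'$ and then rises by $t^{-2}\Delta$. In the same way it defines a number $\tau$ with $(t-\tau)/(1-\tau t)=t\sqrt{\Delta'/\Delta}$. Multiplying the two relations shows that $t=\rho(\delta,\eta,\tau)$. The two legs have gain $\ln(1/t)$ and cost $W(\eta,\tau)$, so the claim follows from (16).

For longer paths we use induction. The argument is the uncrossing step familiar from transport with concave costs [13]. Regard the slopes as a cyclic sequence, and choose a leg with the smallest absolute change of slope. Suppose it falls from $t_1$ to $t_2$; the rising case is symmetric. Its neighbours rise from $t_0$ to $t_1$ and from $t_2$ to $t_3$, where $t_0\le t_2\le t_1\le t_3$.

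Replace these three legs by one rising leg from $t_0$ to $t_3$ and a separate two-leg loop between $t_2$ and $t_1$. The effect is to replace the rising intervals $[t_0,t_1]$, $[t_2,t_3]$ by $[t_0,t_3]$, $[t_2,t_1]$.

For legs of one type, the gain and each $|\ln(Y_i/X_i)|$ are non-negative additive functions of the slope interval. So the total gain is unchanged, and by concavity of $\psi$ the total cost does not increase. Apply the first part to the loop and the induction hypothesis to the shorter path. $\square$

*Lemma 3.6*
Let $L\ge2$ and $0<\varepsilon_j\le1/\sqrt2$ for $1\le j\le L$. Then (12) has a solution with $s_1=1$, $s_2=\xi_0>0$, all $\xi_j\ge0$, and $\xi_L=0$. For this solution,
$$g_j:=s_j^2-d_j^2\xi_{j-1}^2=s_{j+2}^2-\xi_j^2>0\qquad(1\le j\le L). \tag{17}$$

*Proof*
Fix $s_1=1$ and $s_2=\xi_0$, so that all unknowns are affine functions of $\xi_0$. The two expressions for $g_j$ agree because (12) is a rotation. We also put $g_0=s_2^2-\xi_0^2=0$.

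Say that a solution has *type* $j$ if $\xi_0,\dots,\xi_{j-1}\ge0$ and $\xi_j=0$. For such a solution $s_1,\dots,s_{j+2}\ge0$. For $1\le k\le j$ we have $0\le d_k\xi_{k-1}\le\varepsilon_k's_k$, and hence $g_k\ge\varepsilon_k^2s_k^2$. Solutions of types 0 and 1 are given by $\xi_0=0$ and $\xi_0=\varepsilon_1'/\delta$.

We claim that type $j$ implies $\xi_{j+1}\ge0\ge\xi_{j+2}$, as far as these are defined. For $j=0$, (12) gives $\xi_1>0>\xi_2$. For $j\ge1$, we use $\varepsilon_k'\ge\varepsilon_k$ and $g_{j-1}\ge0$ to get
$$\xi_{j+1}=\frac{\varepsilon_{j+1}'}{\varepsilon_{j+1}}s_{j+1}\ge s_{j+1}\ge\xi_{j-1},\qquad d_{j+2}\xi_{j+1}\ge d_j\xi_{j-1}=\varepsilon_j's_j\ge\varepsilon_js_j=s_{j+2}.$$
By (12), this proves the claim.

Consequently, some convex combination of solutions of types $j$ and $j+1$ has type $j+2$. By induction there is a solution of type $L$. It has $\xi_0>0$, since $\xi_0=0$ would force $\xi_2<0$. Hence all $s_j$ are positive, and (17) follows. $\square$

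*Theorem 3.7*
There is $c>0$, depending only on $\mathcal A,c_0,c_1,c_2$, with the following property. Take any splitting method whose tolerances, possibly chosen adaptively, lie in $(0,1/\sqrt2]$, and any $m\ge1$. Then some $A\in\mathcal A$, some $b\ne0$ and some admissible inner solutions give
$$\|b-Ax\|\ge c\,e^{-\mu\mathcal W}\|b\|,\qquad \mathcal W=\sum_{k=0}^{m-1}W(\eta_k,\tau_k).$$
Conversely, Algorithm 1 with $x^{(0)}=0$, the shifts (10) and the constant tolerances $\eta^*,\tau^*$ gives $\|b-Ax\|\le Ce^{-\mu\mathcal W}\|b\|$ on all of $\mathcal A$. It therefore reaches a relative residual $\epsilon$ with the optimal worst-case work $\mu^{-1}\ln(1/\epsilon)+O(1)$.

*Proof*
The upper bound is Corollary 2.4. For the lower bound, use Lemma 3.2 with $i=1$ and the solution of Lemma 3.6.

*The path.* Define $X^{(j)}=(g_j,s_{j+1}^2)$ for odd $j$ and $X^{(j)}=(s_{j+1}^2,g_j)$ for even $j$. Then $X^{(0)}=(1,0)$, and by (17),
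$$X^{(j)}-X^{(j-1)}=\begin{cases}\xi_{j-1}^2(-\delta^2,1),&j\text{ odd},\\ \xi_{j-1}^2(1,-1),&j\text{ even}.\end{cases}$$
Hence $|X^{(L)}|=1+(1-\delta^2)\sum_{j\text{ even}}\xi_j^2$. Since the second coordinate of $X^{(L)}$ is positive, $\sum_{j\text{ odd}}\xi_j^2\le\sum_{j\text{ even}}\xi_j^2$. Therefore
$$1+\sum_{j=0}^L\xi_j^2\le\frac{2|X^{(L)}|}{1-\delta^2}.$$
Also $|X^{(1)}|\le\delta^{-2}$, because $\delta\xi_0\le1$. By (13), it suffices to show that the path $X^{(1)},\dots,X^{(L)}$ has gain at most $\mu\mathcal W+O(1)$. Falling legs have no gain, so we may assume $L\ge4$.

*Its cost.* Define $\phi_j,\hat\phi_j\ge0$ by $\cosh\phi_j=s_j/\sqrt{g_j}$ and $\cosh\hat\phi_j=s_{j+2}/\sqrt{g_j}$. From (12) and (17),
$$\cosh(\phi_j+\hat\phi_j)=\frac{s_js_{j+2}+d_j\xi_{j-1}\xi_j}{g_j}=\frac{\varepsilon_js_j^2+2\varepsilon_j's_j\xi_j-\varepsilon_j\xi_j^2}{\varepsilon_j^2s_j^2+2\varepsilon_j\varepsilon_j's_j\xi_j-\varepsilon_j^2\xi_j^2}=\frac1{\varepsilon_j}. \tag{18}$$
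Let $c_{[j]}$ be $c_1$ for odd $j$ and $c_2$ for even $j$. The leg ending at $X^{(j)}$ costs
$$c_0/2+c_{[j]}\phi_j+c_{[j-1]}\hat\phi_{j-1}.$$
Summing over $2\le j\le L$ and using (18), we see that the path costs at most $\mathcal W$.

*Closing the path.* We have $d_j\xi_{j-1}\le s_{j+1}$ and $\delta\xi_j\le s_{j+1}$. So both $\sinh^2\phi_j$ and $\sinh^2\hat\phi_j$ are at most $s_{j+1}^2/(\delta^2g_j)$. By (18), one of them is at least $(\sqrt2-1)/2>1/5$. Thus the slope of $X^{(j)}$ is at least $\delta^2/5$ for odd $j$, and at most $5/\delta^2$ for even $j$. Every leg therefore contains a slope in the interval $\mathcal I=[\delta^2/5,5/\delta^2]$.

The first and last legs are falling. Shorten them so that the path begins and ends with slopes in $\mathcal I$. This preserves the gain and does not increase the cost. Then append a leg rising to slope $5/\delta^2$, a leg falling to the initial slope, and a rising leg of length zero. These three legs have non-negative gain, and their cost is bounded in terms of $\delta,c_0,c_1,c_2$. Lemma 3.5 now gives the required estimate. $\square$

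By (6),
$$\frac{1-\delta}{\Theta}\le\ln\frac1\rho\le\frac{\ln(1/\delta)}{\Theta}.$$
So the pair minimizing $\Theta W(\eta,\tau)$, which depends only on the prices, has a rate within the factor $\ln(1/\delta)/(1-\delta)$ of $\mu$. This factor tends to one as $\delta\to1$. For fixed prices, a slow outer iteration therefore does not call for tighter inner tolerances.

## 4. EXAMPLES

The numbers in this section are evaluations of formulas, not measurements from computer runs.

### 4.1. Comparison with the inexact LHSS iteration

The inexact LHSS algorithm of [2] keeps a single iterate $x$. It alternately solves $Hz=b-Ax$ and $(\alpha I+S)z=b-Ax$, to tolerances $\eta$ and $\tau$, and adds $z$ to $x$.

Take $A=\operatorname{diag}(a,\lambda_{\max})$ with $a=\lambda_{\min}+\mathrm i\sigma_{\max}$, $b=(1,0)^T$ and $x^{(0)}=0$. Use the parameter $\alpha=2\lambda_{\min}\lambda_{\max}/(\lambda_{\min}+\lambda_{\max})$ of [2], and let $\delta$ be the corresponding LHSS bound. Admissible inner errors with suitable phases multiply the residual norm in every sweep by
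$$\delta\Big(1+\frac{\eta|a|}{\sigma_{\max}}\Big)\Big(1+\frac{\tau|a|}{\alpha-\lambda_{\min}}\Big)\ge\delta(1+\eta)\Big(1+\frac{\tau\sigma_{\max}}{\lambda_{\min}}\Big).$$

For $\lambda_{\min}=1$, $\lambda_{\max}=10^4$ and $\sigma_{\max}=100$, we have $\delta\approx0.9996$. Either $\eta=5\times10^{-4}$ or $\tau=5\times10^{-6}$ is then enough to permit divergence. With the same splitting and $\eta=\tau=0.1$, Algorithm 1 has $1-\rho\ge\frac9{13}(1-\delta)$. With the shifts (10) it has $\rho\approx0.986$.

### 4.2. The convection–diffusion problem

For the three-dimensional test matrices of [1, 2] with mesh size $h$, the ratio $\lambda_{\max}/\lambda_{\min}$ is $\cot^2(\pi h/2)$. The HSS shifts therefore give $\delta=\tan(\pi/4-\pi h/2)$, whatever the convection coefficient. Table I lists the resulting bounds.

Table I. The factor $\rho$ guaranteed for Algorithm 1 with the HSS shifts.

| $1/h$ | Exact solves | $\eta=\tau=0.1$ | $\eta=\tau=0.5$ | $\eta=\tau=0.9$ |
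|---|---|---|---|---|
| 9 | 0.700 | 0.782 | 0.931 | 0.990 |
| 17 | 0.830 | 0.879 | 0.964 | 0.995 |
| 33 | 0.909 | 0.936 | 0.981 | 0.997 |

### 4.3. Equally expensive inner solvers

Let $c_0=0$ and $c_1=c_2$. In the notation of Lemma 3.4, $\Theta=1+\sum_i2/(\cosh\nu_i-1)$. By convexity, the minimum of $\Theta W$ has $\nu_1=\nu_2=\nu$, where $\nu$ minimizes
$$\nu\,\frac{\cosh\nu+3}{\cosh\nu-1}.$$
This gives $\nu\approx3.03$. As $\delta\to1$, the asymptotically optimal choice is therefore $\eta=\tau\approx0.097$, that is, about one decimal digit in every inner solve.

## 5. CONCLUSIONS

Under the norm bound (4), relaxation and a warm start make a two-step splitting iteration converge for any inner tolerances below one. With the shifts (10), the factor given by (5) is the best possible for the methods of Definition 3.1. For those methods, the work model (15) and tolerances at most $1/\sqrt2$, the question raised in [2] is answered: a constant pair of tolerances, determined by (16), is optimal up to a bounded amount of work.

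The lower bounds are worst-case statements about inner solvers known only through their tolerances, and a particular solver may do better than its guarantee. For the unshifted LHSS splitting, Theorem 2.3 gives convergence, but we do not claim that its factor is optimal. It remains open whether the restriction $1/\sqrt2$ in Theorem 3.7 can be removed.
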